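\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dimH}{\dim_{\mathrm H}}
\DeclareMathOperator{\Close}{Close}
\DeclareMathOperator{\Ill}{Ill}
\DeclareMathOperator{\Spec}{Spec}
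\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\loss}{loss}

\title{Ill-defined feedback gains for infinite-dimensional linear systems with finitely many inputs and outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines for which complex gains a feedback loop can be ill-defined, in the sense that some smooth input admits no smooth output, causal or not. For closed, linear, time-invariant, continuous-time relations with finitely many inputs and outputs, the sets of ill-defined gains are exactly the whole plane and the $G_{\delta\sigma}$ sets of Hausdorff dimension zero. Dimension zero also holds for abstract Cauchy problems with finitely many inputs and outputs, without any closedness assumption. Our construction further shows that the surjectivity spectra of convolution operators on $C^\infty(\RR)$ are exactly the $G_\delta$ sets of dimension zero. For a finite-memory convolution system with $m$ inputs, $m$ outputs and bounded frequency response, almost every gain costs at most $m/2$ derivatives, and this number is sharp.
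\end{abstract}

\section{Introduction}

Networks of identical linear systems are commonly analyzed one eigenvalue at a time: each eigenvalue $\lambda$ of the coupling matrix contributes one copy of the subsystem under feedback with gain $\lambda$. Before asking whether these loops are stable, one needs to know that they have solutions. For a finite-dimensional system
\begin{equation}\label{eq:finite}
\dot x=Ax+Bv,\qquad y=Cx+Dv,\qquad v=u+\lambda y,
\end{equation}
with $m$ inputs and $m$ outputs, this is a minor issue. Every input $u$ admits an output $y$ when $I-\lambda D$ is invertible, so at most $m$ gains are exceptional.

Xia and Scardovi \cite{XS} extended the eigenvalue criterion for synchronization to infinite-dimensional systems, which they describe as relations $\cP$ between smooth inputs and smooth outputs. A relation is \emph{well-defined} if every input admits an output. Their decoupling result \cite[Prop.~3.1]{XS} assumes that the closed loop $\Close(\cP,\lambda)$ is well-defined for every $\lambda\in\CC$. The same assumption enters their stability and synchronization criteria as a part of input-resilience, and they verify it for several classes of equations. It is natural to ask how badly it can fail. Which subsets of $\CC$ arise as the set of gains for which the closed loop is not well-defined?

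In this paper, we answer this question for all continuous-time relations that are closed in the sense of \cite{XS} and have finitely many inputs and outputs. If a single gain gives a well-defined loop, then so do all gains outside a $G_{\delta\sigma}$ set of Hausdorff dimension zero. Conversely, every such set is exactly the exceptional set of a closed relation with one input and one output (Theorem~\ref{thm:main}). Thus a random gain is almost surely harmless, although a generic gain in the sense of Baire may be exceptional. The dimension bound also holds for abstract Cauchy problems with finitely many inputs and outputs, including the form used in \cite{XS} for boundary control (Theorem~\ref{thm:acp}). For finite-memory convolution systems with bounded frequency response, we prove a sharp quantitative version: the gains that cost at least $\sigma$ derivatives form a set of dimension at most $m/\sigma$ (Theorem~\ref{thm:loss}).

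The literature on well-posedness of feedback \cite{Willems,Weiss,Staffans} asks for a causal and continuous solution operator. This is a stronger requirement, which can fail on an open set of gains, as it does in Theorem~\ref{thm:loss}(b). The work closest to ours concerns convolution equations. Ehrenpreis \cite{Ehrenpreis} and H\"ormander \cite{Hormander62} characterized the compactly supported distributions $\mu$ that act surjectively on $C^\infty$. Nonzero distributions with finite support have this property, and so do measures with an atom \cite{Abramczuk}. Hence, if $\mu$ is a measure or has finite support, then $\mu-c\delta$ fails to act surjectively for at most one $c$. Other operations and perturbations that preserve surjectivity are studied in \cite{Bonner,Musin}. To our knowledge, the possible sets of exceptional $c$ for general $\mu$ have not been determined before; we do so in Corollary~\ref{cor:conv}. The mechanism is a small divisor phenomenon, similar in spirit to the one found on the torus by Greenfield and Wallach \cite{GW}.

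For a single convolution operator, the dimension bound follows quickly from Ehrenpreis's criterion. A general closed relation is harder to handle, because it comes with no finite set of equations and no bound on a transfer function. We replace these by a quantitative form of the linear independence of eigenvectors (Lemma~\ref{lem:indep}). In the converse direction, the main difficulty is to create the prescribed exceptional gains and no others.

Section~\ref{sec:prelim} fixes the notation. Closed relations are treated in Section~\ref{sec:closed}, and abstract Cauchy problems in Section~\ref{sec:acp}. Section~\ref{sec:conv} contains the constructions, the network examples, and the result on loss of derivatives.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $\NN=\{1,2,\dots\}$, $X=\CC^m$, and $\br{\xi}=1+|\xi|$. For a vector or a matrix, $|\cdot|$ is the largest modulus of an entry. The open disc with center $c$ and radius $r$ is $\DD(c,r)$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$. Hausdorff dimension is denoted by $\dimH$, with $\dimH\emptyset=0$. A $G_\delta$ set is a countable intersection of open sets, and a $G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets. We often pass from a gain $\lambda\neq0$ to $c=1/\lambda$. This preserves both classes of sets, as well as Hausdorff dimension.

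For a compactly supported distribution $p$ on $\RR$, scalar or vector valued, let
\[
\hat p(\xi)=\langle p,e^{i\xi t}\rangle,\qquad \|p\|_N=\sup_{\xi\in\RR}\br{\xi}^{-N}|\hat p(\xi)|\quad(N\ge0).
\]
If $\supp p\subseteq[-T,T]$, Bernstein's inequality gives $|\hat p'|\le T\|p\|_0$ on $\RR$. We fix $\psi\in C_c^\infty((0,1))$ with integral $1$, and set $\psi_\eta(t)=e^{-i\eta t}\psi(t)$ and $\kappa_N=\sup_\xi\br{\xi}^N|\hat\psi(\xi)|\ge1$. Since $\hat\psi_\eta(\xi)=\hat\psi(\xi-\eta)$ and $\br{\xi}\le\br{\eta}\br{\xi-\eta}$,
\begin{equation}\label{eq:localize}
\widehat{\psi_\eta*p}(\eta)=\hat p(\eta),\qquad \|\psi_\eta*p\|_0\le\kappa_N\br{\eta}^N\|p\|_N .
\end{equation}
The following covering argument is standard.

\begin{lemma}\label{lem:BC}
Let $\tau>0$, and let $S_\nu\subseteq\CC$ have at most $m$ points for every $\nu$ in a subset of $\ZZ^d$. The set of $c\in\CC$ with $\inf_\nu\br{\nu}^\tau\dist(c,S_\nu)=0$ has Hausdorff dimension at most $d/\tau$.
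\end{lemma}
\begin{proof}
Such a point lies in the countable set $\bigcup_\nu S_\nu$, or within $\br{\nu}^{-\tau}$ of $S_\nu$ for infinitely many $\nu$. For $s>d/\tau$, the tails of $\sum_\nu m\br{\nu}^{-\tau s}$ tend to zero.
\end{proof}

\subsection{Relations and their closed loops}

We use the continuous-time definitions of \cite{XS}. Let $\cE(X)$ be the Fr\'echet space of smooth functions $[0,\infty)\to X$, with locally uniform convergence of all derivatives. By Borel's lemma, its elements extend smoothly to $\RR$. An \emph{$X$-relation} is a linear subspace $\cP\subseteq\cE(X)\times\cE(X)$ that is invariant under the translations $f\mapsto f(\cdot+t)$, $t\ge0$. It is \emph{closed} if it is a closed subspace, and \emph{well-defined} if for each $u\in\cE(X)$ there is $y$ with $(u,y)\in\cP$. Neither uniqueness nor causality is required.

For a scalar or a matrix $L$, let
\[
\Close(\cP,L)=\{(u,y)\mid (u+Ly,y)\in\cP\}.
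\]
This relation is closed if $\cP$ is. The network of $n$ copies of $\cP$ with coupling matrix $L\in\CC^{n\times n}$ is the $X^n$-relation $\Close(\cP^{\oplus n},L)$.

\begin{definition}
The set of \emph{ill-defined gains} of an $X$-relation $\cP$ is
\[
\Ill(\cP)=\{\lambda\in\CC\mid \Close(\cP,\lambda)\text{ is not well-defined}\}.
\]
\end{definition}

Closing two loops in succession adds their gains, so
\begin{equation}\label{eq:shift}
\Ill(\Close(\cP,\lambda_0))=\Ill(\cP)-\lambda_0 .
\end{equation}
The set $\Ill(\cP)$ decides whether any given network of copies of $\cP$ is well-defined.

\begin{proposition}\label{pro:network}
The network $\Close(\cP^{\oplus n},L)$ is well-defined if and only if $\Spec(L)\cap\Ill(\cP)=\emptyset$.
\end{proposition}
\begin{proof}
As in \cite[Prop.~3.1]{XS}, a change of basis in $\CC^n$ leaves $\cP^{\oplus n}$ unchanged, so we may take $L$ upper triangular. The network equations become
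\[
\Big(u_k+\sum_{j>k}L_{kj}y_j,\;y_k\Big)\in\Close(\cP,L_{kk}),\qquad k=1,\dots,n.
\]
If no eigenvalue lies in $\Ill(\cP)$, they can be solved from $k=n$ downwards. Conversely, the last equation has the arbitrary input $u_n$, and any eigenvalue can be placed at $L_{nn}$.
\end{proof}

\section{Ill-defined gains of closed relations}\label{sec:closed}

This section is devoted to the following classification. One implication relies on a construction that is postponed to Section~\ref{sec:conv}.

\begin{theorem}[Classification]\label{thm:main}
For a set $E\subseteq\CC$, the following are equivalent:
\begin{enumerate}[(a)]
\item $E=\Ill(\cP)$ for some closed $\CC$-relation $\cP$.
\item $E=\Ill(\cP)$ for some $m\in\NN$ and some closed $\CC^m$-relation $\cP$.
\item Either $E=\CC$, or $E$ is a $G_{\delta\sigma}$ set with $\dimH E=0$.
\end{enumerate}
\end{theorem}

We first express well-definedness as an estimate on the equations satisfied by $\cP$. Let $\cR$ be the convolution ring of distributions with compact support in $[0,\infty)$, with products written by juxtaposition. It is an integral domain, since Fourier transforms of its elements are entire. The dual of $\cE(X)$ is the space $\cR^m$ of row vectors. A subset of $\cR^m$ is bounded if and only if its elements have supports in a common compact interval and some $\|\cdot\|_N$ is bounded on it. Define
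\[
M=\{(p,q)\in\cR^m\times\cR^m\mid \langle q,y\rangle=\langle p,u\rangle\text{ for all }(u,y)\in\cP\}.
\]
By translation invariance, $M$ is an $\cR$-module. Let $M_T$ consist of the pairs in $M$ that are smooth functions on $\RR$ supported in $[0,T]$. The corresponding sets for $\Close(\cP,\lambda)$ are the images of $M$ and $M_T$ under $(p,q)\mapsto(p,q-\lambda p)$.

\begin{proposition}\label{pro:dual}
For a closed $X$-relation $\cP$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\cP$ is well-defined.
\item For each $T\in\NN$ there is $l\in\NN$ such that $\|p\|_l\le l\|q\|_0$ for all $(p,q)\in M_T$.
\item For each $T\in\NN$ there is $l\in\NN$ such that $\|p\|_{N+l}\le l\kappa_N\|q\|_N$ for all $N\ge0$ and all $(p,q)\in M$ supported in $[0,T]$.
\end{enumerate}
\end{proposition}
\begin{proof}
A continuous linear map between Fr\'echet spaces is onto if and only if preimages of bounded sets under its transpose are bounded \cite[26.1]{MV}. Apply this to $\cP\to\cE(X)$, $(u,y)\mapsto u$. By the Hahn--Banach theorem, the bounded subsets of $\cP'$ are the restrictions of the bounded subsets of $\cR^m\times\cR^m$. The transpose sends $\phi$ to the restriction of $(b_1,b_2)$ exactly when $(\phi-b_1,b_2)\in M$. Hence (a) is equivalent to
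\begin{equation}\label{eq:bounded}
\{p\mid (p,q)\in M\text{ for some }q\in B\}\text{ is bounded for every bounded }B\subseteq\cR^m .
\end{equation}

(a) $\Rightarrow$ (b). Apply \eqref{eq:bounded} to $B=\{q\mid\supp q\subseteq[0,T],\ \|q\|_0\le1\}$ and use homogeneity.

(b) $\Rightarrow$ (c). Apply (b) to $(\psi_\eta*p,\psi_\eta*q)\in M_{T+1}$ and use \eqref{eq:localize}.

(c) $\Rightarrow$ (a). Statement (c) implies \eqref{eq:bounded} once the support of $p$ is controlled by that of $q$. We may assume $M\ne0$. Choose elements of $M$ that form a basis of its span over the fraction field of $\cR$, and arrange them as the rows of a matrix $(P,Q)$. By (c), $(p,0)\in M$ forces $p=0$. Clearing denominators, we see that the rows of $Q$ are independent. There is therefore a constant matrix $S$, selecting columns, such that $d=\det(QS)\ne0$. Every $(p,q)\in M$ is a combination of the rows of $(P,Q)$ over the fraction field, and so satisfies
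\[
d\,p=q\,S\adj(QS)P .
\]
Let the entries of $S\adj(QS)P$ be supported in $[0,b]$. By the theorem of supports \cite[Thm.~4.3.3]{Hormander}, right endpoints of supports add under convolution. Thus $\supp q\subseteq[0,T]$ implies $\supp p\subseteq[0,T+b]$.
\end{proof}

An ill-defined gain $1/c$ thus produces pairs in $M$ with $p\approx cq$, which we regard as approximate eigenvectors. The next lemma says that $m+1$ of them, with distinct eigenvalues, cannot all be large at the same frequency.

\begin{lemma}\label{lem:indep}
Let $\cP$ be closed and well-defined, let $T,R\in\NN$, and put $\gamma=m(m+1)/2$. There are constants $C,N_0$ with the following property. Suppose that $\epsilon>0$, $0<r\le1$, and that $(p_j,q_j)\in M_T$ and $c_j\in\CC$, $0\le j\le m$, satisfy
\[
\|p_j\|_0\le1,\qquad \|p_j-c_jq_j\|_0\le\epsilon,\qquad |c_j|\le R,\qquad |c_j-c_{j'}|\ge r\quad(j\ne j').
\]
Then $\prod_{j=0}^m|\hat p_j(\xi)|\le C\epsilon r^{-\gamma}\br{\xi}^{N_0}$ for all $\xi\in\RR$.
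\end{lemma}
\begin{proof}
Let $l$ be given by Proposition~\ref{pro:dual}(c) for the interval $[0,(m+1)T]$. Fix $1\le k\le m$, and let $a_0,\dots,a_k\in\cR$ be supported in $[0,mT]$ with $\|a_j\|_0\lesssim1$. All sums below run over $0\le j\le k$. Since $\sum c_ja_j(p_j,q_j)\in M$,
\[
\Big\|\sum c_ja_jp_j\Big\|_{N+l}\lesssim\Big\|\sum c_ja_jq_j\Big\|_N\lesssim\Big\|\sum a_jp_j\Big\|_N+\epsilon .
\]
The same bound follows for $\sum(c_j-c)a_jp_j$ whenever $|c|\le R$. Apply it successively with $c=c_0,\dots,c_{k-1}$, each time replacing $a_j$ by $(c_j-c)a_j$. Only the term $j=k$ survives, and we obtain
\begin{equation}\label{eq:elim}
r^k\|a_kp_k\|_{N+kl}\lesssim\Big\|\sum a_jp_j\Big\|_N+\epsilon .
\end{equation}

Let $\Delta_k(\xi)$ be the largest modulus of a $k\times k$ minor of the matrix with rows $\hat p_0(\xi),\dots,\hat p_{k-1}(\xi)$. Put $\Phi_k=\Delta_k\prod_{j=k}^m|\hat p_j|$ and $\Phi_{m+1}=0$. Choose $k$ columns, and let $b$ be a product of one entry from each of $p_{k+1},\dots,p_m$. Take $a_j$ to be $(-1)^jb$ times the minor formed from the chosen columns and the rows $p_0,\dots,p_k$ with $p_j$ omitted. Then $\supp a_j\subseteq[0,mT]$ and $\|a_j\|_0\le m!$.

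By Laplace expansion, each entry of $\sum a_jp_j$ is either zero or $\pm b$ times a $(k+1)\times(k+1)$ minor of the rows $p_0,\dots,p_k$. Its Fourier transform is therefore bounded by $\Phi_{k+1}$. On the other hand, the maximum of $|\hat a_k\hat p_k|$ over all our choices is $\Phi_k$. So \eqref{eq:elim} gives
\[
r^k\sup_\xi\br{\xi}^{-N-kl}\Phi_k(\xi)\lesssim\sup_\xi\br{\xi}^{-N}\Phi_{k+1}(\xi)+\epsilon .
\]
Iterating from $k=m$ down to $k=1$ bounds $\Phi_1=\prod_j|\hat p_j|$ as claimed, with $N_0=\gamma l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) $\Rightarrow$ (b) is trivial.

(b) $\Rightarrow$ (c). By Proposition~\ref{pro:dual},
\[
\Ill(\cP)=\bigcup_{T\in\NN}E_T,\qquad E_T=\bigcap_{l\in\NN}\ \bigcup_{(p,q)\in M_T}\{\lambda\mid \|p\|_l>l\|q-\lambda p\|_0\}.
\]
The innermost sets are open, so $\Ill(\cP)$ is a $G_{\delta\sigma}$ set. Suppose that it is not $\CC$. By \eqref{eq:shift}, we may assume that $\cP$ is well-defined. It suffices to prove that
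\[
Z=\{c\mid 0<|c|\le R,\ 1/c\in E_T\}
\]
has $s$-dimensional Hausdorff measure zero for all $T,R\in\NN$ and $s>0$. Take $N_0$ from Lemma~\ref{lem:indep} for $T+1$ and $R$, fix an integer $l>N_0+\gamma/s$, and put $h=1/(2\kappa_l(T+1))$.

Let $\epsilon>0$ and $c\in Z$. Since $\|p\|_l\ge\|p\|_{l'}$ for $l'\ge l$, there is $(p,q)\in M_T$ with $\|p-cq\|_0<\epsilon\|p\|_l$. The supremum defining $\|p\|_l$ is attained at some $\eta$. Scale the pair so that $|\hat p(\eta)|=1/\kappa_l$, and then convolve it with $\psi_\eta$. By \eqref{eq:localize}, the new pair $(p,q)\in M_{T+1}$ satisfies $\|p\|_0\le1$, $|\hat p(\eta)|=1/\kappa_l$ and $\|p-cq\|_0\le\epsilon\br{\eta}^{-l}$. Assign to $c$ a point $\xi\in h\ZZ$ with $|\xi-\eta|\le h$. By Bernstein's inequality and $\br{\xi}\le2\br{\eta}$,
\[
|\hat p(\xi)|\ge\frac1{2\kappa_l},\qquad \|p-cq\|_0\le2^l\epsilon\br{\xi}^{-l}.
\]

If $m+1$ points at mutual distances at least $r\in(0,1]$ are assigned the same $\xi$, Lemma~\ref{lem:indep} yields
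\[
r<r_\xi:=C'\big(\epsilon\br{\xi}^{N_0-l}\big)^{1/\gamma},
\]
where $C'$ does not depend on $\epsilon$ or $\xi$. For small $\epsilon$ all $r_\xi$ are at most $1$, and the points assigned to $\xi$ are then covered by $m$ discs of radius $r_\xi$. By the choice of $l$, we have $\sum_{\xi\in h\ZZ}m\,r_\xi^s\lesssim\epsilon^{s/\gamma}$. Letting $\epsilon\to0$ proves the claim.

(c) $\Rightarrow$ (a). If $E=\CC$, take $\cP=\{(0,0)\}$. Otherwise \eqref{eq:shift} allows us to assume $0\notin E$, and Theorem~\ref{thm:realize} below provides $\cP$.
\end{proof}

The theorem also applies to networks whose subsystems differ from one another.

\begin{corollary}
Let $\cP=\cP_1\oplus\dots\oplus\cP_n$, where each $\cP_k$ is a closed well-defined $X$-relation, and let $L\in\CC^{n\times n}$. Then $\Close(\cP,\alpha L)$ is well-defined for all coupling strengths $\alpha\in\CC$ outside a set of Hausdorff dimension zero.
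\end{corollary}
\begin{proof}
The relation $\cQ=\{(w,y)\mid(Lw,y)\in\cP\}$ is closed and well-defined, so $\dimH\Ill(\cQ)=0$. Let $\alpha\notin\Ill(\cQ)$. Given $u$, choose $y_0$ with $(u,y_0)\in\cP$ and $y_1$ with $(\alpha y_0+\alpha y_1,y_1)\in\cQ$. Then $y=y_0+y_1$ satisfies $(u+\alpha Ly,y)\in\cP$.
\end{proof}

\begin{remark}
The signal space must be finite-dimensional. If $K$ is a diagonal operator on $\ell^2$ whose spectrum is the closed unit disc, then the closed relation $y=Ku$ has the ill-defined gains $\{|\lambda|\ge1\}$.
\end{remark}

\section{Abstract Cauchy problems}\label{sec:acp}

Eliminating a state variable may destroy closedness, so state-space systems need a separate argument. Consider
\begin{equation}\label{eq:acp}
\dot x=Ax+B(\partial_t)v,\qquad y=C(\partial_t)x+D(\partial_t)v,
\end{equation}
where $A$ generates a strongly continuous semigroup on a Banach space, $v$ and $y$ take values in $X=\CC^m$, and $B,C,D$ are polynomials whose coefficients are bounded operators. This includes the representation of boundary inputs and outputs in \cite[Rem.~3.2]{XS}. The relation defined by \eqref{eq:acp} consists of the pairs $(v,y)$ that occur in smooth solutions $(v,x,y)$.

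We use the following consequence of the minimum modulus theorem \cite[Ch.~I, Thm.~11]{Levin}. There is an absolute constant $H$ such that, if $f$ is holomorphic on $|z|\le9$ and $f(0)=1$, then
\begin{equation}\label{eq:minmod}
\min_{|z|=r}|f(z)|\ge\Big(\max_{|z|\le9}|f(z)|\Big)^{-H}\qquad\text{for some }r\in[1,3/2].
\end{equation}

\begin{theorem}\label{thm:acp}
The $X$-relation $\cP$ defined by \eqref{eq:acp} satisfies $\dimH\Ill(\cP)=0$.
\end{theorem}
\begin{proof}
Choose $\omega\in\NN$ above the growth bound of the semigroup. On $\operatorname{Re}s\ge\omega$, the resolvent of $A$ is bounded, and $G(s)=C(s)(s-A)^{-1}B(s)+D(s)$ is holomorphic and polynomially bounded. Let $\Omega=\{s\in\ZZ+i\ZZ\mid\operatorname{Re}s\ge\omega+10\}$. Apply Lemma~\ref{lem:BC} to the sets $\Spec G(s)$, $s\in\Omega$, for every $\tau$. For each $\lambda$ outside a set of dimension zero, we obtain $N$ such that
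\[
|\det(I-\lambda G(s))|\gtrsim|s|^{-N}\qquad\text{uniformly in }s\in\Omega .
\]
Fix such a $\lambda$. By \eqref{eq:minmod} and Cramer's rule, each point of $\Omega$ is the center of a circle of radius in $[1,3/2]$ on which $|(I-\lambda G(s))^{-1}|\lesssim|s|^{N'}$. The exponent and the constant are the same for all circles. For an integer $\sigma\ge\omega+10$, the circles around $\sigma+in$ and $\sigma+i(n+1)$ intersect. Taking one arc from each circle, we form a path $\Gamma_\sigma$ from $\sigma-i\infty$ to $\sigma+i\infty$.

Let $w$ be smooth and supported in $[k-1,k+1]$, and put $\tilde w(s)=\int e^{-st}w(t)\,dt$. For every $j$, we have $|\tilde w(s)|\lesssim|s|^{-j}e^{-(k-1)\operatorname{Re}s}$ on $\operatorname{Re}s\ge\omega$. Hence
\[
\begin{bmatrix}v\\x\\y\end{bmatrix}(t)=\frac1{2\pi i}\int_{\Gamma_\sigma}e^{st}\begin{bmatrix}I\\(s-A)^{-1}B(s)\\G(s)\end{bmatrix}(I-\lambda G(s))^{-1}\tilde w(s)\,ds
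\]
is smooth on $\RR$. It solves \eqref{eq:acp}, because the integrand does and $A$ is closed. Cauchy's theorem and Laplace inversion give $v-\lambda y=w$. Moreover, each derivative of $(v,x,y)$ is $O(e^{-\sigma})$ as $\sigma\to\infty$, uniformly on $t\le k-2$.

Given $u\in\cE(X)$, write $u=\sum_{k\ge0}w_k$ on $[0,\infty)$, with $w_k$ smooth and supported in $[k-1,k+1]$. For each $w_k$, choose $\sigma$ so large that the derivatives of order at most $k$ of the solution above are bounded by $2^{-k}$ on $t\le k-2$. The sum of these solutions converges locally uniformly with all derivatives. Since $A$ is closed, the sum solves \eqref{eq:acp}, and it satisfies $v=u+\lambda y$. Thus $\lambda\notin\Ill(\cP)$.
\end{proof}

No smaller class of sets suffices to contain the ill-defined gains of \eqref{eq:acp}; see Remark~\ref{rem:transport}.

\section{Convolution equations with finite memory}\label{sec:conv}

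Let $\mu$ be a scalar distribution supported in $[0,1]$. Its \emph{frequency response} is $g(\xi)=\hat\mu(-\xi)$, so that $\mu*e^{i\xi t}=g(\xi)e^{i\xi t}$. Given $\Lambda\subseteq\RR$, let $W$ be the closed span of $\{e^{i\eta t}\mid\eta\in\Lambda\}$ in $\cE(\CC)$. We consider the relation
\begin{equation}\label{eq:fir}
\cP_{\mu,\Lambda}=\Theta^{-1}(W),\qquad \Theta(u,y)(t)=y(t+1)-(\mu*u)(t+1)\quad(t\ge0).
\end{equation}
It describes a filter with finite memory, whose output may contain free oscillations at the frequencies in $\Lambda$. We write $\cP_\mu$ when $\Lambda=\emptyset$.

The map $\Theta$ is continuous, and $\Theta(u,\cdot)$ is onto for every $u$. Hence $\cP_{\mu,\Lambda}$ is closed and well-defined. By the open mapping theorem, the functionals that vanish on it are the compositions of $\Theta$ with functionals that vanish on $W$. Therefore
\[
M=\{(p,q)\mid\supp q\subseteq[1,\infty),\ \hat q|_\Lambda=0,\ \hat p=g\hat q\}.
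\]
Let $c\ne0$. Since $c\hat q=\hat p-(g-c)\hat q$, Proposition~\ref{pro:dual} shows that $1/c\notin\Ill(\cP_{\mu,\Lambda})$ if and only if for each $T$ there is $l$ such that
\begin{equation}\label{eq:test}
\|q\|_l\lesssim\sup_\RR|(g-c)\hat q|\qquad\text{uniformly in smooth $q$ with $\supp q\subseteq[1,T]$, $\hat q|_\Lambda=0$.}
\end{equation}

\subsection{Frequency responses with plateaus}

To violate \eqref{eq:test}, we make $g$ very close to $c$ on long intervals. The first lemma provides the shape of one such plateau.

\begin{lemma}\label{lem:profile}
For each $j\in\NN$ there is a smooth function $z_j:\RR\to\CC$ such that
\begin{enumerate}[(a)]
\item $|z_j|\le2$, the only zero of $z_j$ is $0$, and $z_j'$ is bounded and has no zero;
\item $f_j=1-z_j^j$ is the frequency response of a function in $C_c^\infty((0,\infty))$, and $|f_j|\le4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a probability density $\beta\in C_c^\infty((0,\infty))$ with $\int_0^\infty|\beta(t)-e^{-t}|\,dt<1/j$. The entire function $\hat\beta'$ has countably many zeros. After multiplying $\beta$ by $e^{-\theta t}$ for a suitable small $\theta$ and renormalizing, we may assume that none of them is real. Put $z_j(x)=1-\hat\beta(-x)$. Then $|z_j(x)|\le|ix/(1+ix)|+1/j\le1+1/j$, so $|f_j|\le1+e$. Since $\beta$ is a probability density, $z_j$ vanishes only at $0$. Finally, $f_j$ is a polynomial in $\hat\beta(-x)$ with no constant term.
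\end{proof}

The second lemma superposes plateaus. They are divided into classes, and each class has its own order of flatness and minimal width.

\begin{lemma}\label{lem:sum}
Let integers $j_n\ge1$ and $d_n\ge3$ be given for $n\in\NN$. There are thresholds $K_n\ge2$ with the following property. Suppose that each index $k$ in a countable set has a class $n=n(k)$, a height $c_k\in\CC$, a width $w_k$ and a center $\xi_k$, with
\[
w_k\ge K_n,\qquad |c_k|\le w_k,\qquad w_k^3\le\xi_k\le w_k^{d_n},
\]
and that the intervals $I_k=[\xi_k-w_k^2,\xi_k+w_k^2]$ are disjoint. Put $F_k(\xi)=c_kf_{j_n}((\xi-\xi_k)/w_k)$. Then $g=\sum_kF_k$ is the frequency response of a distribution supported in $[0,1]$, and $g$ is bounded if the heights are. Moreover, for each $N$, uniformly in $\xi$ and $k$:
\begin{enumerate}[(a)]
\item $|g(\xi)-F_k(\xi)|\lesssim\br{\xi}^{-N}$ on $I_k$, and $|g(\xi)|\lesssim\br{\xi}^{-N}$ outside $\bigcup_kI_k$;
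\item $|g(\xi)-c_k|\,|\hat\psi(\xi-\xi_k)|\lesssim(w_k^{2-j_n}+\xi_k^{-N})\br{\xi-\xi_k}^{-1}$ on $\RR$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\xi\notin I_k$, the number $x=(\xi-\xi_k)/w_k$ satisfies $|x|\ge w_k$. Hence $\xi_k+|\xi|\le3|x|^{d_n}$, $|c_k|\le|x|$ and $|\xi-\xi_k|\ge|x|$. Since $f_{j_n}$ and $\hat\psi$ are Schwartz functions, the quantity
\begin{equation}\label{eq:tail}
(\xi_k+|\xi|)^N\big(|F_k(\xi)|+|\hat\psi(\xi-\xi_k)|\big),\qquad\xi\notin I_k,
\end{equation}
is bounded by a constant that depends only on $n$ and $N$. For $N=n$, it is at most $1$ if $K_n$ is large. With such thresholds, \eqref{eq:tail} is bounded uniformly in $k$ and $\xi$ for each fixed $N$, because only finitely many classes have $n<N$.

The centers are at least $1$ apart, so $\sum_k(\xi_k+|\xi|)^{-N-2}\lesssim\br{\xi}^{-N}$. This proves (a). On $I_k$ we have $\xi\ge\xi_k/2$ and $|F_k|\le4|c_k|\le4\xi_k$. Thus $\sum_kF_k$ converges locally uniformly, and its partial sums are $O(\br{\xi})$, or $O(1)$ if the heights are bounded. In particular, it converges in the space of tempered distributions. For large $K_n$, each $F_k$ is the frequency response of a function supported in $[0,1]$, and the support condition passes to the limit.

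It remains to prove (b). We have $|F_k(\xi)-c_k|\le w_k^{1-j_n}(\sup|z_{j_n}'|)^{j_n}|\xi-\xi_k|^{j_n}$. If $K_n\ge\kappa_{j_n+1}(\sup|z_{j_n}'|)^{j_n}$, this bound and (a) give (b) on $I_k$. Outside $I_k$, both $|g(\xi)-c_k|$ and $\br{\xi-\xi_k}$ are $O(\xi_k+|\xi|)$, and (b) follows from the bound on \eqref{eq:tail}.
\end{proof}

\subsection{Prescribing the ill-defined gains}

The plateaus alone produce a $G_\delta$ set. To obtain a countable union of such sets, we place free oscillations on the plateaus. They conceal the plateaus belonging to the $a$-th set from all test functions whose support is short compared with $a$.

\begin{theorem}\label{thm:realize}
Let $E\subseteq\CC\setminus\{0\}$ be a $G_{\delta\sigma}$ set with $\dimH E=0$. There are $\mu$ and $\Lambda$ such that
\[
\Ill(\cP_{\mu,\Lambda})=\{1/c\mid c\in E\}.
\]
The frequency response $g$ decreases rapidly as $\xi\to-\infty$, and it is bounded if $E$ is bounded. If $E$ is a $G_\delta$ set, one can take $\Lambda=\emptyset$.
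\end{theorem}
\begin{proof}
\emph{Construction.} Write $E=\bigcup_{a\in\NN}E_a$ and $E_a=\bigcap_{j\in\NN}O_{a,j}$, where the $O_{a,j}$ are open and decrease with $j$. In the $G_\delta$ case, let $a$ take only the value $1$. For all $a$ and $j$, the set $E_a$ is the union over $b\in\NN$ of
\[
E_{a,j,b}=\{c\in E_a\mid |c|\le b,\ \DD(c,1/b)\subseteq O_{a,j}\}.
\]
Enumerate the triples $(a,j,b)$ by $n\in\NN$, and apply Lemma~\ref{lem:sum} with $j_n=j$ and $d_n=10$. By Lemma~\ref{lem:profile}, we may enlarge the thresholds so that $K_n\ge\max(a,b)$ and
\begin{equation}\label{eq:nonflat}
|z_j'(x)|\ge1/K_n,\qquad |z_j(x)|\ge|x|/K_n\qquad\text{on the compact set }\{x\mid b|f_j(x)|\ge1/n\}.
\end{equation}

Since $\dimH E=0$, we can cover $E_{a,j,b}$ by at most countably many discs $\DD(c,\rho^j)$, centered in that set, with $\sum\rho\le2^{-n}/K_n$. List the discs of all classes so that $\rho_1\ge\rho_2\ge\cdots$. Then $\nu\rho_\nu\le1$. Give the $\nu$-th disc the index $k=\nu+\lceil1/\rho_\nu\rceil$. These indices are distinct, and $K_n\le k\le3/\rho_\nu$. Denote the center of this disc by $c_k$ and its class by $(a(k),j(k),b(k))$. Thus
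\begin{equation}\label{eq:approx}
\text{for all $c\in E_a$ and $j\in\NN$, some index $k$ has $a(k)=a$, $j(k)=j$, $|c-c_k|\le(3/k)^j$.}
\end{equation}
Let $g$ be given by Lemma~\ref{lem:sum} with $w_k=k$ and $\xi_k=k^{10}$. In the $G_\delta$ case, put $\Lambda=\emptyset$. Otherwise, put
\[
\Lambda=\bigcup_k\Lambda_k,\qquad \Lambda_k=\{\eta\in I_k\mid\cos(\pi a(k)\eta)=0\}.
\]
The points of $\Lambda_k$ are spaced $1/a(k)$ apart, and there are at most $3k^3$ of them.

\emph{Points of $E$ give ill-defined gains.} Let $c\in E_a$. In the $G_\delta$ case, put $\Pi=1$. Otherwise, with $\sinc x=(\sin x)/x$, put
\[
\Pi(\xi)=\cos(\pi a\xi)\prod_{k:\,a(k)\ne a}\ \prod_{\eta\in\Lambda_k}\Big(1-\sinc^2\frac{\xi-\eta}{k^5}\Big).
\]
The partial products are bounded by $1$. They are Fourier transforms of measures supported in a fixed interval $[-\theta,\theta]$, because $\sum_k3k^3\cdot2k^{-5}<\infty$. They converge pointwise, hence locally uniformly by Bernstein's inequality. So $\Pi$ is the Fourier transform of a distribution supported in $[-\theta,\theta]$, with $|\Pi|\le1$ and $\Pi|_\Lambda=0$. If $k'\ne k$ and $\eta\in I_{k'}$, then $|\xi_k-\eta|\ge(k')^9$. Since $\xi_k$ is an integer, it follows that
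\[
|\Pi(\xi_k)|\ge1-\sum_{k'\ge2}3(k')^3(k')^{-8}\ge\tfrac12\qquad\text{whenever }a(k)=a .
\]

For each $j$, take $k$ from \eqref{eq:approx} and define $q$ by $\hat q(\xi)=e^{i(\theta+1)\xi}\Pi(\xi)\hat\psi(\xi-\xi_k)$. Then $q$ is smooth, $\supp q\subseteq[1,2\theta+2]$, and $\hat q|_\Lambda=0$. By Lemma~\ref{lem:sum}(b), for all $l$ and $N$,
\[
\|q\|_l\ge\tfrac12\br{k^{10}}^{-l},\qquad \sup|(g-c)\hat q|\lesssim(3/k)^j+k^{2-j}+k^{-10N}.
\]
As $j\to\infty$, also $k\to\infty$. Therefore \eqref{eq:test} fails for every $l$ when $T\ge2\theta+2$.

\emph{No other gain is ill-defined.} The gain $0$ is not ill-defined, because $\cP_{\mu,\Lambda}$ is well-defined. Let $c\notin E\cup\{0\}$, fix $T$, and put $h=1/(2T+2)$. We claim that, for some $l$, every closed interval of length $h$ contains a point $\xi$ with
\begin{equation}\label{eq:good}
\xi\in\Lambda\qquad\text{or}\qquad|g(\xi)-c|\ge l^{-1}\br{\xi}^{-l}.
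\end{equation}
Assume this for the moment, and let $q\ne0$ be as in \eqref{eq:test}. For $\eta\in\RR$, Bernstein's inequality shows that $|\hat q\hat\psi_\eta|$ is at least half its maximum on an interval of length $h$. This interval misses $\Lambda$, so it contains a point $\xi$ of the second kind in \eqref{eq:good}. Hence
\[
|\hat q(\eta)|\le2|\hat q(\xi)\hat\psi(\xi-\eta)|\le2l\kappa_l\br{\eta}^l\sup|(g-c)\hat q|,
\]
which is \eqref{eq:test}.

Suppose that the claim is false, and for each $l$ let $V_l$ be an interval of length $h$ on which \eqref{eq:good} fails everywhere. These intervals escape to infinity. Otherwise the entire function $g$ would equal $c$ on an interval, whereas $g(\xi)\to0$ as $\xi\to-\infty$. By Lemma~\ref{lem:sum}(a), for large $l$ we have $V_l\subseteq I_k$, where $k=k(l)\to\infty$. Either $a(k)=1$ by convention, or $a(k)\le1/h$ because $V_l$ misses $\Lambda_k$. Passing to a subsequence, we may assume that $a(k)=a$ is constant. Write $j=j(k)$ and $x=(\xi-\xi_k)/k$.

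Call a quantity \emph{negligible} if it is $O(k^{-N})$ for every $N$, uniformly on $V_l$, as $l\to\infty$. By Lemma~\ref{lem:sum}(a), $F_k-c$ is negligible. Bernstein's inequality gives $|F_k''|\le4k$, so Taylor's formula yields
\[
\sup_{V_l}|F_k'|\le2r^{-1}\sup_{V_l}|F_k-c|+4kr\qquad(0<r\le h/2).
\]
Taking for $r$ arbitrary negative powers of $k$, we see that $F_k'$ is negligible.

For large $l$, we have $b(k)|f_j(x)|\ge|F_k(\xi)|\ge|c|/2$ on $V_l$, and consequently
\[
|z_j'(x)|\ge1/k,\qquad |z_j(x)|\ge|x|/k\qquad\text{on }V_l .
\]
Indeed, for classes $n\ge2/|c|$ this follows from \eqref{eq:nonflat}. For each of the finitely many other classes, $x$ stays in a fixed compact set while $k\to\infty$, and Lemma~\ref{lem:profile}(a) applies.

Now $F_k'=-c_kjz_j^{j-1}z_j'/k$, so $|c_kz_j(x)^j|\le2k^2|F_k'(\xi)|$ is negligible. Since $F_k=c_k-c_kz_j^j$, the difference $c_k-c$ is negligible. As $c\ne0$, the quantity $z_j(x)^j$ is negligible as well. But some point of $V_l$ has $|x|\ge h/(2k)$, and there $|z_j(x)|^j\ge(h/(2k^2))^j$. This forces $j\to\infty$. Finally, $|c-c_k|<1/k\le1/b(k)$ for large $l$, so $c\in O_{a,j}$ for arbitrarily large $j$. Hence $c\in E_a$, a contradiction.
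\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Without free oscillations, the classification becomes a statement about convolution operators. Let $C^\infty(\RR)$ be the space of all smooth functions on $\RR$. The \emph{surjectivity spectrum} $\Sigma(\mu)$ of a compactly supported distribution $\mu$ is the set of $c\in\CC$ for which $v\mapsto\mu*v-cv$ does not map $C^\infty(\RR)$ onto itself.

We recall the theorem of Ehrenpreis and H\"ormander \cite{Ehrenpreis,Hormander62}; see also \cite[Sects.~16.3, 16.5]{Hormander}. For a compactly supported distribution $\nu$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\nu*C^\infty(\RR)=C^\infty(\RR)$.
\item There is a nonempty open interval $V$ such that, for every $u\in C_c^\infty(V)$, the equation $\nu*v=u$ can be solved on $V$.
\item For some $l\in\NN$ and all $\xi\in\RR$,
\[
\max\{|\hat\nu(\eta)|\mid\eta\in\RR,\ |\eta-\xi|\le l\log(2+|\xi|)\}\ge(l+|\xi|)^{-l}.
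\]
\end{enumerate}

\begin{corollary}\label{cor:conv}
The surjectivity spectra of compactly supported distributions on $\RR$ are exactly the $G_\delta$ subsets of $\CC$ of Hausdorff dimension zero. The sets $\Ill(\cP_\mu)$ are exactly those among them that omit $0$.
\end{corollary}
\begin{proof}
For fixed $l$, condition (iii) on $\nu=\mu-c\delta$ defines a closed set of $c$. Hence $\Sigma(\mu)$ is a $G_\delta$ set. Condition (iii) holds if $|\hat\mu-c|$ is bounded below on $\ZZ$ by a negative power, so $\dimH\Sigma(\mu)=0$ by Lemma~\ref{lem:BC}.

Suppose that $\supp\mu\subseteq[0,1]$ and $\lambda\ne0$. With $v=u+\lambda y$, the closed loop of $\cP_\mu$ is the equation
\begin{equation}\label{eq:loop}
v-\lambda\,\mu*v=u
\end{equation}
on $t\ge1$. By the equivalence of (i) and (ii), $\lambda\in\Ill(\cP_\mu)$ if and only if $1/\lambda\in\Sigma(\mu)$. Together with Theorem~\ref{thm:realize}, this proves the statement about $\Ill(\cP_\mu)$.

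It remains to realize a given $G_\delta$ set $E$ of dimension zero as $\Sigma(\mu)$. If $E=\emptyset$, take $\mu=\delta'$. Otherwise we may assume $0\in E$, since adding a multiple of $\delta$ translates $\Sigma(\mu)$. Theorem~\ref{thm:realize} gives $\mu$ with $\Sigma(\mu)\setminus\{0\}=E\setminus\{0\}$. Its frequency response decreases rapidly at $-\infty$, so $0\in\Sigma(\mu)$ by (iii).
\end{proof}

\begin{remark}\label{rem:transport}
Every set $\Ill(\cP_\mu)$ also occurs for a system \eqref{eq:acp}. Subtracting a Taylor polynomial of high degree from $\hat\mu$, write $\mu=\partial_t^N\chi+D(\partial_t)\delta$ with $\chi\in L^2(0,1)$. On $L^2(0,1)$, let $A=-\partial_\theta$ with zero boundary value at $\theta=0$, and consider
\[
\dot x=Ax-\dot v,\qquad y=\partial_t^N\int_0^1\chi(\theta)\big(x(t,\theta)+v(t)\big)\,d\theta+D(\partial_t)v .
\]
Every solution satisfies $x(t,\theta)=v(t-\theta)-v(t)$, and hence $y=\mu*v$, for $t\ge1$. Conversely, these formulas define a solution for each $v\in C^\infty(\RR)$. By the equivalence of (i) and (ii), this system has the same ill-defined gains as $\cP_\mu$.
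\end{remark}

\subsection{Network examples}

Each $\cP_\mu$ is input-resilient in the sense of \cite[Def.~3.4]{XS}: it is well-defined, and if all derivatives of $u$ tend to zero, then so do all derivatives of $y$. The following examples use Proposition~\ref{pro:network} to show how irregularly this property can be lost under feedback.

\begin{example}
Apply Theorem~\ref{thm:realize} to the bounded $G_\delta$ set $\{-1/p\mid p\text{ prime}\}$. This gives a filter $\cP_\mu$ with bounded frequency response. Couple $n\ge2$ copies of it diffusively along the complete graph with unit weights. The coupling matrix has spectrum $\{0,-n\}$, so the network is well-defined if and only if $n$ is composite.
\end{example}

\begin{example}
Enumerate the algebraic numbers as $\alpha_1,\alpha_2,\dots$. The set $\bigcap_j\bigcup_k\DD(\alpha_k,2^{-j-k})\setminus\{0\}$ is a dense $G_\delta$ set of dimension zero, so it equals $\Ill(\cP_\mu)$ for some $\mu$. For this filter, a generic gain in the sense of Baire is ill-defined. No rational coupling matrix with a nonzero eigenvalue gives a well-defined network. With free oscillations, the ill-defined gains can be exactly the nonzero algebraic numbers. No $\cP_\mu$ achieves this, because a countable dense subset of $\CC$ is not a $G_\delta$ set.
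\end{example}

\subsection{Loss of derivatives}

We finally measure how much regularity a closed loop consumes. Let $\mu$ now be an $m\times m$ matrix of distributions supported in $[0,1]$, and assume that its frequency response $G(\xi)=\hat\mu(-\xi)$ is bounded. The open loop is then a bounded operator on $L^2(\RR,X)$.

\begin{definition}
The number $\loss(\lambda)\in[0,\infty]$ is the infimum of the $\sigma\ge0$ with the following property: for every $T\in\NN$ and every $u$ in the Sobolev space $H^\sigma(\RR,X)$, some $v\in L^2(\RR,X)$ solves \eqref{eq:loop} on $(0,T)$.
\end{definition}

For the lower bound we use the mass transference principle of Beresnevich and Velani \cite[Thm.~2]{BV}, in the following form. Let $0<d<2$ and $r_k\to0$, and suppose that almost every point of $\CC$ lies in infinitely many of the discs $\DD(\zeta_k,r_k^{d/2})$. Then the points that lie in infinitely many of the discs $\DD(\zeta_k,r_k)$ form a set of infinite $d$-dimensional Hausdorff measure in every disc.

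\begin{theorem}\label{thm:loss}
Let $m\in\NN$.
\begin{enumerate}[(a)]
\item For every $\mu$ as above and every $\sigma>0$,
\[
\dimH\{\lambda\in\CC\mid\loss(\lambda)\ge\sigma\}\le m/\sigma .
\]
In particular, $\loss(\lambda)\le m/2$ for Lebesgue almost every $\lambda\in\CC$.
\item There is such a $\mu$ for which equality holds for all $\sigma\ge m/2$, and $\loss(\lambda)\ge m/2$ whenever $|\lambda|>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proof of (a). For $T\in\NN$ and $\nu\in\ZZ$, put $G_\nu=G(2\pi\nu/(T+1))$. Since $G$ is bounded, Cramer's rule gives
\[
|(I-\lambda G_\nu)^{-1}|\lesssim\dist(1/\lambda,\Spec G_\nu)^{-m}
\]
for fixed $\lambda\ne0$, uniformly in $\nu$. By Lemma~\ref{lem:BC} with $\tau=\sigma/m$, the right-hand side is finite and $O(\br{\nu}^\sigma)$ for every $T$, provided that $\lambda$ avoids a set of dimension at most $m/\sigma$.

On $(0,T)$, a function $u\in H^\sigma$ agrees with a $(T+1)$-periodic function whose Fourier coefficients satisfy $\sum\br{\nu}^{2\sigma}|u_\nu|^2<\infty$. The coefficients $(I-\lambda G_\nu)^{-1}u_\nu$ then define a periodic, locally square integrable function. Its truncation to $[-2,T+1]$ solves \eqref{eq:loop} on $(0,T)$. Hence $\dimH\{\loss>\sigma\}\le m/\sigma$ for every $\sigma>0$, and both assertions follow.

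Proof of (b). Apply Lemma~\ref{lem:sum} with $j_n=n^2$ and $d_n=2n+7$. Choose integers $b_n\ge K_n$ with $b_{n+1}\ge6b_n$, and let $Y_n=b_n^{-n}(\ZZ+i\ZZ)$. The plateaus of class $n$ have width $b_n$, and their heights are the points of $Y_n$ in the closed unit disc. There are at most $9b_n^{2n}$ of them. Give them the centers $b_n^{2n+2}+3\nu b_n^2$, $\nu=1,2,\dots$. Their intervals lie in $[b_n^{2n+2},29b_n^{2n+2}]$, and the hypotheses of the lemma hold. We obtain a bounded $g$, and we set $G=gI+J$, where $J$ has ones on the superdiagonal and zeros elsewhere.

For $\sigma\ge m/2$, let $Z_\sigma$ be the set of $c$ with $0<|c|<1$ such that $\dist(c,Y_n)<b_n^{-2n\sigma/m}$ for infinitely many $n$. The discs of radius $b_n^{-n}$ around the points of $Y_n$ cover $\CC$, so $Z_{m/2}$ is the punctured unit disc. For $\sigma>m/2$, apply the mass transference principle with $d=m/\sigma$ to the discs around the points of $Y_n\cap\DD(0,n)$. This gives $\dimH Z_\sigma\ge m/\sigma$. It remains to prove that $\loss(1/c)\ge\sigma$ for every $c\in Z_\sigma$.

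Suppose instead that \eqref{eq:loop}, with $\lambda=1/c$, has an $L^2$ solution $v$ on $(0,1)$ for every $u\in H^s$, where $0\le s<\sigma$. For row vectors $\phi$ with entries in $C_c^\infty((0,1))$, Plancherel's theorem gives $|\langle\phi,u\rangle|\lesssim\|v\|_{L^2}\|\hat\phi\,(cI-G)\|_{L^2}$. By the uniform boundedness principle,
\begin{equation}\label{eq:ubp}
\|\phi\|_{H^{-s}}\lesssim\|\hat\phi\,(cI-G)\|_{L^2}\qquad\text{uniformly in }\phi .
\end{equation}
For infinitely many $n$, there is a plateau $k$ of class $n$ such that $\epsilon=c-c_k$ satisfies $|\epsilon|^m<b_n^{-2n\sigma}$. The row vector $e=(\epsilon^{m-1},\dots,\epsilon,1)$ has $|e|=1$ and $e(\epsilon I-J)=(\epsilon^m,0,\dots,0)$. Insert $\phi=\psi_{\xi_k}e$ in \eqref{eq:ubp}. Since $cI-G=(\epsilon I-J)-(g-c_k)I$, Lemma~\ref{lem:sum}(b) gives
\[
\xi_k^{-s}\lesssim b_n^{-2n\sigma}+b_n^{2-n^2}+\xi_k^{-s-1}.
\]
This is impossible for large $n$, because $b_n^{2n+2}\le\xi_k\le29b_n^{2n+2}$ and $s<\sigma$.
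\end{proof}

\section{Conclusion}

We have classified the sets of ill-defined gains of closed continuous-time relations with finitely many inputs and outputs. If such a relation is well-defined, then the well-definedness assumption of \cite{XS} holds automatically outside a $G_{\delta\sigma}$ set of gains of Hausdorff dimension zero, and every such set that omits $0$ can occur. The dimension bound extends to the abstract Cauchy problems \eqref{eq:acp}, and it has a sharp quantitative form for finite-memory filters with bounded frequency response. These results concern existence of solutions only. They leave open the classification of ill-defined matrix gains, and the exact class of sets that arises from \eqref{eq:acp}.

\end{document}
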